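# Two Cuts per Transfer: Sharp Limits of Spectral Species Tree Partitioning under Horizontal Gene Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Reshef et al. proved that under the multispecies coalescent, the Fiedler vector of the averaged gene similarity matrix divides the species into two clans. We determine how far this guarantee extends to horizontal gene transfer. As in their analysis, we use exact similarities and the unnormalized Laplacian, and assume that the limiting Fiedler vector is unique up to scale and has no zero entry.

We add to the species tree $r$ fixed transfers, each followed with an arbitrary probability. As the number of genes grows, the two sides of the partition can be separated by cutting at most $2r+1$ edges of the species tree. Under a molecular clock, and for $r\ge1$, the bound is $2r$. Both bounds are attained for every $r\geq1$, by large trees in which an arbitrarily small fraction of the gene trees disagree with the species tree. Without a clock, we also show that every rule that computes a balanced partition from the mean similarity matrix needs $\Omega(r)$ cuts in the worst case. On the same examples, the mean distance matrix yields the exact species tree.

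## 1 Introduction

A divide-and-conquer method for species trees depends on its partitioning step. Once two groups of species are reconstructed separately and joined by an edge, the output contains that split, whether or not the true tree does. Reshef et al. [11] introduced such a method, SDSR, which averages pairwise information over genes and partitions the species by a Fiedler vector. It extends the single-gene method of Aizenbud et al. [1]. The link between trees and signs of eigenvectors goes back to Fiedler [8]; see also [14].

SDSR is motivated by, and tested on, two sources of discordance between genes: incomplete lineage sorting and horizontal gene transfer (HGT). Its guarantees cover only the first. Their proof shows that the mean similarity matrix has a rank-one block across every edge of the species tree, and a single transfer can destroy this property. To our knowledge, no guarantee is known for the spectral partition under HGT.

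For other methods, Roch and Snir [12] proved recovery results when transfers are sufficiently rare, and Solís-Lemus et al. [13] showed that gene flow can make coalescent methods inconsistent. Here we place no limit on the transfer probabilities and ask how wrong the partition can be. We measure this by the number of edges that must be cut to separate its two sides. Two clans need one cut.

We obtain the following results.

- **A guarantee for transfers of any strength.** Under the nondegeneracy assumption of [11, Theorem 3], the limiting partition with $r$ transfers needs at most $2r+1$ cuts of the species tree. Under a clock and for $r\ge1$, it needs at most $2r$. On some tree displayed by the transfers, it needs at most $r+1$ (Theorem 1).
- **Matching examples.** All three bounds are attained for every $r\ge1$, with arbitrarily small transfer probabilities. The partitions are nearly balanced, and the Fiedler vector is nearly two-valued. The number of species is exponential in $r$ (Theorem 2).
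- **A lower bound for every rule.** Without a clock, and for infinitely many $r$, there are models on $3r$ species that share one mean similarity matrix, such that every balanced partition needs $\Omega(r)$ cuts in one of their species trees (Theorem 3).

These results concern one partitioning step. Theorems 1 and 2 treat the form of this step that is analyzed in [11]. The implementation of SDSR averages normalized Laplacians, and we do not study that variant.

Section 2 defines the model. Section 3 proves the guarantee, and Section 4 presents the lower bounds. Section 5 lists open questions. The longer proofs are in the appendix.

## 2 Problem Setting

Let $\mathcal T$ be a rooted binary species tree with $m$ species. The species are at time $0$, and time increases toward the root.

**Transfers.** A transfer joins a *donor* point to a *recipient* point, on two different branches at the same time. There are $r$ transfers, whose endpoints are distinct interior points of branches. Let $V$ consist of these endpoints and the nodes of $\mathcal T$. These points divide the branches into *segments*.

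Every $u\in V$ other than the root has a *vertical parent* $q(u)$, the next point of $V$ above it. A recipient $u$ has a second parent, its donor $p(u)$, and a transfer probability $\gamma_u\in(0,1)$. For other nodes we put $\gamma_u=0$. Joining each node to its parents gives the *network*. Deleting one of the two parent edges of every recipient gives a *displayed tree*. The species tree is the displayed tree that keeps all vertical edges.

**Gene trees.** We use the multispecies coalescent on a network [15]. One lineage starts at each species and moves back in time. At a recipient $u$, each lineage independently moves to $p(u)$ with probability $\gamma_u$, and otherwise continues upward. Any two lineages in the same segment merge at a positive *coalescence rate* that depends on the segment. There is an infinite segment above the root. Genes are independent.

All our results also hold if, for each gene, the lineages at a recipient share a single coin.

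**The similarity measure.** Each segment has a *decay rate* $\rho>0$. The similarity of species $i,j$ in gene $g$ is
$$S^g_{ij}=\exp\Big(-\int\rho\,dt\Big),$$
where the integral runs along the path between $i$ and $j$ in the gene tree. The model has a *clock* if $\rho$ is constant. With a GTR rate matrix $Q$ and $\rho=-2\operatorname{tr}Q$, this is the similarity of [11].

We write $\theta_u=e^{-\rho t}$, where $\rho$ and $t$ are the decay rate and duration of the segment above $u$. The mean similarity matrix is $W=\mathbb E[S^g]$.

**The Fiedler partition.** Let $L=\operatorname{diag}(W\mathbf 1)-W$, with eigenvalues $0=\lambda_1<\lambda_2\le\lambda_3\le\cdots$. It does not depend on the diagonal of $W$. We call $W$ *regular* if $\lambda_2$ is simple and its eigenvector $v$, the Fiedler vector, has no zero entry. The signs of $v$ then define the *Fiedler partition* $C_1,C_2$.

Suppose that $W$ is regular. By the law of large numbers and the continuity of a simple eigenvector, the partition computed from $\frac1K\sum_{g=1}^K S^g$ almost surely equals $C_1,C_2$ for all large $K$. We therefore work with $W$.

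**The cut number.** For a tree $\mathcal T'$, let $\operatorname{cut}_{\mathcal T'}(C_1,C_2)$ be the least number of edges whose deletion leaves no path from $C_1$ to $C_2$. Equivalently, it is the least number of edges with differently colored ends, over all two-colorings of the nodes that extend the partition. This is the parsimony score of the partition. Subtracting one gives the least number of subtree prune-and-regraft (SPR) moves that make $C_1,C_2$ clans [5].

We use three elementary facts.

- **(F1)** If there are $n$ edge-disjoint paths from $C_1$ to $C_2$, the cut number is at least $n$.
- **(F2)** Changing the chosen parent of one recipient changes the cut number of a displayed tree by at most one.
- **(F3)** Suppose that $n$ disjoint connected sets of nodes cover the species, and that none meets both sides. Then the cut number is at most $n-1$. Indeed, the sets can be enlarged until they partition the tree, and then exactly $n-1$ edges run between them.

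## 3 Theoretical guarantees under the coalescent with transfers

The argument has three parts. We first replace the rank-one condition by a factorization of $W$ along the network. We then extend the Fiedler vector to all of $V$ and bound its number of sign domains. Finally, we convert this count into cut numbers.

### 3.1 A factorization of the mean similarity

Define a $V\times V$ matrix $B$ by
$$B_{u,q(u)}=(1-\gamma_u)\theta_u,\qquad B_{u,p(u)}=\gamma_u,$$
with all other entries zero. Let $G=(I-B)^{-1}$. Thus $G_{uw}$ is the total weight of the upward paths from $u$ to $w$.

**Lemma 1.** *There is a diagonal matrix $\Sigma=\operatorname{diag}(\sigma_u)$, with all $\sigma_u>0$, such that $\Gamma=G\Sigma G^T$ satisfies $\Gamma_{ij}=W_{ij}$ for all distinct species $i,j$.*

The proof is in Appendix A. Matrices of this form are familiar as covariances on admixture graphs [10]. Without transfers, Dasarathy et al. [6] showed that mean Jukes–Cantor similarities keep their tree structure even without a clock.

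### 3.2 Sign domains of the Fiedler vector

Let $\Gamma=G\Sigma G^T$ for any positive diagonal $\Sigma$. Suppose that its restriction to the species is regular, with Fiedler vector $v$. Extend $v$ to the other nodes by
$$\phi_u=\sum_{i=1}^m\Gamma_{ui}v_i. \tag{1}$$
Give each species $i$ the sign of $v_i$, and each other node $u$ the sign of $\phi_u$. A *sign domain* is a maximal connected set of network nodes that have the same nonzero sign.

For a recipient $u$ with parents $p,q$, put $\beta_p=B_{up}\phi_p$ and $\beta_q=B_{uq}\phi_q$. Call $u$ *contested* if
$$\beta_p\beta_q<0\quad\text{and}\quad|\phi_u|<\max(|\beta_p|,|\beta_q|).$$

**Lemma 2.** *If $s$ recipients are contested, there are at most $s+2$ sign domains.*

The proof, in Appendix B, uses the test-vector method of discrete nodal domain theory [3, 7, 8, 9]. Applied to $L$, whose graph is complete, this method says nothing about the tree. We apply it to a diagonal perturbation of $\Gamma^{-1}$, which is sparse. Each transfer contributes a term of the wrong sign, between the two parents of its recipient.

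To use the clock, we need one more observation.

**Lemma 3.** *Let $Y$ be a set of species such that, for each $j\notin Y$, the entry $W_{ij}$ is the same for all $i\in Y$. Let $U_Y$ be the space of vectors supported on $Y$ with sum zero. Then $L$ preserves $U_Y$ and its orthogonal complement, the vectors constant on $Y$. If $W_{ij}\ge w$ for all $i,j\in Y$, the eigenvalues on $U_Y$ are at least $w|Y|$.*

*Proof.* Let $x\in U_Y$. For $j\notin Y$ we have $(Lx)_j=-\sum_{i\in Y}W_{ij}x_i=0$. The entries of $Lx$ sum to zero, so $Lx\in U_Y$. The complement is preserved because $L$ is symmetric. Finally,
$$x^TLx\ge w\sum_{\{i,j\}\subseteq Y}(x_i-x_j)^2=w|Y|\,\|x\|^2.\qquad\square$$

### 3.3 Guarantee for the partition step

**Theorem 1.** *Consider a model with $r$ transfers whose mean similarity is regular, and let $C_1,C_2$ be its Fiedler partition.*

1. *Every displayed tree, including the species tree, has cut number at most $2r+1$.*
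2. *Some displayed tree has cut number at most $r+1$.*
3. *If the model has a clock and $r\ge1$, every displayed tree has cut number at most $2r$.*

*Proof.* Take $\Gamma$ from Lemma 1, and let $s\le r$ be the number of contested recipients. The sign domains cover the species, and by Lemma 2 there are at most $s+2$ of them.

A displayed tree is obtained by deleting $r$ edges. Each deletion increases the number of connected pieces of the sign domains by at most one. By (F3), every displayed tree $\mathcal T'$ satisfies
$$\operatorname{cut}_{\mathcal T'}(C_1,C_2)\le r+s+1. \tag{2}$$
This proves the first claim.

The parents of a contested recipient have opposite signs, so one of its parent edges lies in no sign domain. Delete that edge, and choose arbitrarily at the other $r-s$ recipients. At most $(s+2)+(r-s)=r+2$ pieces result. This proves the second claim.

For the third claim, let $h$ be a youngest recipient, and let $Y$ be the set of species below it. No transfer has an endpoint strictly below $h$. By the clock, $G_{ih}$ has one positive value $g$ for all $i\in Y$, and it is zero for the other species. For the same reason, $Y$ satisfies the hypothesis of Lemma 3.

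Since $\lambda_2$ is simple, $v$ either belongs to $U_Y$ or is constant on $Y$. The first case is impossible, because $v$ has no zero entry and $Y$ omits the species below the donor in $\mathcal T$. Hence $v$ is a nonzero constant on $Y$.

Now increase $\sigma_h$ by $t>0$. On the species, this adds $tg^2\mathbf 1_Y\mathbf 1_Y^T$ to $\Gamma$. It therefore adds to $L$ a positive semidefinite matrix that annihilates both $\mathbf 1$ and $v$. The new matrix is still regular, with the same Fiedler vector.

In (1), the values at the parents of $h$ do not change, while $\phi_h$ changes by $tg\sum_{i\in Y}v_i$. For large $t$, then, $h$ is not contested. Lemma 2 applies to the new matrix with $s\le r-1$, and (2) gives the bound $2r$. $\square$

**Remark 1.** For $r=0$, the first claim is the two-clan guarantee of [11, Theorem 3], without the clock. For $r\geq1$, the bounds depend neither on the number of species nor on the transfer probabilities.

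## 4 Lower bounds

In the clock examples we take $\rho=1/2$ and call $e^{-\tau}$ the *level* of time $\tau$. We first compute with infinite coalescence rates. The similarity of two species is then the level at which their lineages meet.

As a common finite coalescence rate tends to infinity, $W$ converges to this limit by bounded convergence. If the limit is regular, its Fiedler partition persists for all sufficiently large rates.

Replacing $W$ by $c\mathbf 1\mathbf 1^T+c'W$, with $c'>0$, replaces $L$ by $cmI+c'L$ on $\mathbf 1^\perp$. Thus an increasing affine change of the levels preserves the Fiedler vector.

### 4.1 An example with five species

Let $\mathcal T=(5,(1,(2,(3,4))))$, with divergences at levels $0.2$, $0.213$, $0.216$ and $0.384$. At level $0.98$, the branch of species 4 receives a transfer from the branch of species 5, with probability $1/4$. The off-diagonal entries of $1000(W-0.2\cdot\mathbf 1\mathbf 1^T)$ are
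$$\begin{pmatrix}
\cdot&13&13&9.75&0\\
13&\cdot&16&12&0\\
13&16&\cdot&138&0\\
9.75&12&138&\cdot&195\\
0&0&0&195&\cdot
\end{pmatrix}.$$
The Laplacian of this matrix has the eigenvector $(8,4,-3,-4,-5)$, with eigenvalue $39$.

To see that this is the Fiedler vector, consider the line through $e_1-e_2$ and the plane of sum-zero vectors supported on $\{3,4,5\}$. The Rayleigh quotient exceeds $51$ on the line and is at least $138$ on the plane. The block of the Laplacian between them has norm below $3$. So three eigenvalues exceed $48$.

The partition is therefore $\{1,2\},\{3,4,5\}$. It is a split of neither $\mathcal T$ nor the other displayed tree, $((4,5),(1,(2,3)))$.

### 4.2 Sharpness for every number of transfers

**Theorem 2.** *Let $r\ge1$ and $0<\epsilon<1/2$. There is a model with a clock, a single coalescence rate and $r$ transfers, with the following properties.*

1. *Every transfer probability is at most $\epsilon$. A gene tree has the topology of $\mathcal T$ with probability at least $1-\epsilon$.*
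2. *The matrix $W$ is regular. After scaling, every entry of its Fiedler vector is within $\epsilon$ of $1$ or $-1$. Each side of the partition has at least $(1/2-\epsilon)m$ species.*
3. *The cut number is $2r$ on $\mathcal T$, and at least $r+1$ on every displayed tree.*
4. *All entries of $W$ are at least $1-\epsilon$.*

*If the decay rate may differ on one branch, there is a model with properties 1–3 in which $2r$ is replaced by $2r+1$.*

The proof is in Appendix C. A misplaced recipient clade accounts for only one cut per transfer. To obtain two, we let one ancestral line receive repeated transfers from a large clade. Species that branch off just after a transfer take the sign of that clade. Species that branch off later take the opposite sign, from a second clade at the end of the line.

**Remark 2.** In the clock example, any tree that contains the partition as a split is at least $2r-1$ SPR moves from the species tree. Each displayed tree is within $r$ moves. For $r\ge2$, the output of a method that keeps this split is thus farther from the species tree than every displayed tree, whatever subroutine it uses.

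**Remark 3.** Rounding this vector by constrained 2-means does not help. For $\epsilon\le0.05$, the sign partition has cost at most $\epsilon^2m$. An optimal pair of centers must then lie within $1/4$ of $1$ and of $-1$, so it gives the same partition. This partition meets every balance constraint up to $1/2-\epsilon$.

**Remark 4.** By property 4, the clock example does not rely on saturated sequences. It does use very short branches near the root and a number of species exponential in $r$. We have not optimized these quantities.

### 4.3 A lower bound for any partition computed from the mean similarity

One could hope to avoid these errors by replacing the Fiedler vector with a different function of $W$. Without a clock, the next theorem rules this out for balanced partitions, up to a constant factor.

**Theorem 3.** *Let $\epsilon>0$, and let $r$ be a sufficiently large multiple of four. There are $2^r$ models without a clock, on the same $m=3r$ species and with $r$ transfers each, with the following properties.*

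1. *They all have the same mean similarity matrix.*
2. *For every partition $C_1,C_2$, one of their species trees has cut number at least $\min(|C_1|,|C_2|)/121$.*
3. *In each model, a gene tree has the topology of the species tree with probability at least $1-\epsilon$.*
4. *In each model, neighbor joining applied to the mean distances $\mathbb E[-\log S^g_{ij}]$ returns the unrooted species tree.*

The proof is in Appendix D. A rule that sees only $W$ and returns sides of size at least $\beta m$ therefore needs at least $3\beta r/121$ cuts on one of these models. For comparison, every binary tree can be divided by one cut into two clans of size at least $m/3$.

**Remark 5.** The simulations in [11, Appendix E] found spectral partitions from averaged distances to be less accurate than those of SDSR. Theorem 3 shows that averaged distances can nevertheless retain information that averaged similarities lose.

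## 5 Discussion

With $r$ fixed transfers, the two-clan guarantee becomes a bound of $2r$ cuts under a clock and $2r+1$ cuts without one. Neither bound can be lowered by assuming that the transfers are rare.

Several questions remain. We do not know whether the linear lower bound of Theorem 3 holds for rare transfers under a clock, or which function of $W$ has the best worst-case constant. Theorem 1 bounds the error of one partition, and does not say how errors accumulate in a recursion. It also gives no useful bound when every gene has its own random transfer locations.

## A Proof of Lemma 1

For $u,w\in V$, start two distinct lineages at $u$ and $w$, each at the time of its node. Let $\Gamma_{uw}$ be the expectation of $\exp(-\int\rho\,dt)$, where the integral runs along both lineages until they merge. We use two distinct lineages also when $u=w$, so that $0<\Gamma_{uu}<1$. The coalescent restricted to two species is this two-lineage process. Hence $\Gamma_{ij}=W_{ij}$ for distinct species.

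Order $V$ from oldest to youngest, with each donor before its recipient. Parents then precede their children. If $w$ precedes $u$, the lineage from $w$ visits neither $u$ nor the segment above it. Conditioning on the first step of the lineage from $u$ gives
$$\Gamma_{uw}=\sum_aB_{ua}\Gamma_{aw}.$$
The same identity holds with $w$ replaced by either of its parents. Hence the $(u,w)$ entry of the symmetric matrix
$$\Sigma=(I-B)\Gamma(I-B)^T$$
vanishes. So $\Sigma$ is diagonal, and its entries are $\sigma_u=\Gamma_{uu}-(B\Gamma B^T)_{uu}$.

It remains to prove that these are positive. At the root, $\sigma_u=\Gamma_{uu}>0$. Fix another node $u$, and abbreviate $p,q,\gamma,\theta$. Terms with $p$ are absent when $\gamma=0$.

Let $J$ be the mean similarity of two lineages that start at $u$ and both enter the segment above it. If they merge in this segment, which has positive probability, their similarity is at least $\theta^2$. Otherwise its conditional mean is $\theta^2\Gamma_{qq}$. Since $\Gamma_{qq}<1$, we get $J>\theta^2\Gamma_{qq}$.

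With independent coins,
$$\Gamma_{uu}=\gamma^2\Gamma_{pp}+2\gamma(1-\gamma)\theta\Gamma_{pq}+(1-\gamma)^2J,$$
and so $\sigma_u=(1-\gamma)^2(J-\theta^2\Gamma_{qq})>0$.

With a shared coin, $\Gamma_{uu}=\gamma\Gamma_{pp}+(1-\gamma)J$, and so
$$\sigma_u=(1-\gamma)(J-\theta^2\Gamma_{qq})+\gamma(1-\gamma)(\Gamma_{pp}-2\theta\Gamma_{pq}+\theta^2\Gamma_{qq}).$$
By induction along the order, $\Gamma$ is positive definite on the nodes that precede $u$. The second term is thus nonnegative, and again $\sigma_u>0$. $\square$

## B Proof of Lemma 2

**A quadratic form on the network.** A species $i$ has no children, so increasing $\sigma_i$ changes only $\Gamma_{ii}$. This affects neither $L$ nor the values (1). We may therefore assume that the restriction of $\Gamma$ to the species is $N=\mu I-L$, for some large $\mu$.

Put $\omega=\mu-\lambda_2>0$. Extend $v$ by zero to a vector $\tilde v$ on $V$, and let $\phi=\Gamma\tilde v$. This agrees with (1) away from the species and equals $\omega v$ on them. Let $E$ be the coordinate projection onto the species, and define
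$$H=\Gamma^{-1}-\omega^{-1}E.$$
Then $H\phi=0$.

We claim that a subspace on which $x^THx\le0$ has dimension at most two. Let $y$ denote the restriction of $x$ to the species. The map $x\mapsto y$ is injective on such a subspace, because $\Gamma^{-1}$ is positive definite. By the Schur complement formula,
$$y^TN^{-1}y\le x^T\Gamma^{-1}x\le\omega^{-1}\|y\|^2.$$
Since $\lambda_2$ is simple, $N^{-1}$ has exactly two eigenvalues that are at most $\omega^{-1}$. The claim follows from the min-max principle.

**Test vectors.** For $t\in\mathbb R^V$, let $x_u=t_u\phi_u$. Since $H\phi=0$,
$$x^THx=-\sum_{\{u,w\}}H_{uw}\phi_u\phi_w(t_u-t_w)^2.$$
The off-diagonal entries of $H$ are those of $(I-B)^T\Sigma^{-1}(I-B)$. Hence $x^THx=\sum_u\Delta_u/\sigma_u$, where the sum omits the root and
$$\Delta_u=\phi_u\beta_q(t_u-t_q)^2+\phi_u\beta_p(t_u-t_p)^2-\beta_p\beta_q(t_p-t_q)^2. \tag{3}$$
Here $p,q$ are the parents of $u$ and $\beta_a=B_{ua}\phi_a$. If $u$ is not a recipient, only the first term is present.

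Suppose there are $n$ sign domains. For each contested recipient, merge the two domains that contain its parents. At least $n-s$ groups remain. Let $t$ be constant on each group, and zero where $\phi$ vanishes. The resulting vectors $x$ form a space of dimension at least $n-s$. We check that every $\Delta_u$ is nonpositive on this space.

First, suppose that $u$ is contested, or that it does not have two parents of opposite signs. Any term of (3) with a positive coefficient then involves two nodes of the same group, and so vanishes.

Otherwise, $\beta_p\beta_q<0$ and $|\phi_u|\ge\max(|\beta_p|,|\beta_q|)$. One parent $a$ has the sign of $u$, and the other parent $b$ has the opposite sign. Thus $t_u=t_a$, and
$$\Delta_u=\beta_b(\phi_u-\beta_a)(t_u-t_b)^2\le0.$$

By the claim above, $n-s\le2$. $\square$

## C Proof of Theorem 2

### C.1 The example with a clock

**Construction.** Put $k=r-1$, and let $R$ be a large integer. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ depend only on $k$. Define
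$$M=R^{2k+3},\qquad \gamma=\frac{R^2}{M},\qquad z_j=R^{2(j-k)-1}\quad(0\le j\le k),\qquad a=\frac{z_0}{M}.$$
The species tree has a path, the *spine*, from the root to a clade $Z$ of $R$ species. The following events occur on the spine.

| Level | Event |
|---|---|
| $a/R$ | A clade $D$ of $M$ species branches off. This is the root. |
| $a$ | A clade $A$ of $M$ species branches off. |
| $2a$ and $3a$ | Two single species branch off, forming the set $X_0$. |
| $z_j$ and $2z_j$, for $0\le j\le k$ | Two single species branch off, forming $Y_j$. |
| $3z_j$, for $0\le j<k$ | The spine receives a transfer from the branch above $A$. |
| $4z_j$ and $5z_j$, for $0\le j<k$ | Two single species branch off, forming $X_{j+1}$. |
| $3z_k$ | The spine receives a transfer from the branch above $D$. |

All divergences inside $A$, $D$ and $Z$ have level at least $1/2$. There are $k+1=r$ transfers, each of probability $\gamma$. For now, coalescence rates are infinite.

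**The weights.** Define the *pull* of a set $U$ on a species $i\notin U$ as $\sum_{j\in U}W_{ij}$. We use four observations.

- The similarity of a single species to any other species is at most the level at which it branches off.
- A lineage from $Z$ stays on the spine with probability at least $1-r\gamma\ge1/2$.
- A species in $X_j\cup Y_j$ has mean similarity $\Theta(z_j/M)$ to each species in $A$. For $j=0$ this similarity is $a$. For $j\ge1$, the nearest transfer above it contributes $3\gamma z_{j-1}=3z_j/M$, and the other routes contribute less. Similarly, the mean similarity between $Z$ and $A$ is $\mathcal O(z_k/M)$.
- Among the species outside $D$, only those in $Z$ can meet $D$ before the root.

These give the following pulls. The last column is the total pull of the single species, excluding the given species itself.

| Species in | From $A$ | From $D$ | From $Z$ | From single species |
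|---|---|---|---|---|
| $X_j$ | $\Theta(z_j)$ | $z_0/R$ | $\mathcal O(z_j/R)$ | $\mathcal O(z_j/R^2)$ |
| $Y_j$ | $\Theta(z_j)$ | $z_0/R$ | $\Theta(Rz_j)$ | $\mathcal O(z_j)$ |
| $Z$ | $\mathcal O(z_k)$ | $\Theta(R^2z_k)$ | | $\mathcal O(z_k)$ |
| $A$ | | $z_0/R$ | $\mathcal O(z_0/R^2)$ | $\mathcal O(z_0/R^3)$ |

**The Fiedler vector.** Use the centered indicator of $A$ as a test vector. Since $m\ge2M$, the last row gives
$$\lambda_2\le\frac{m}{M(m-M)}\sum_{i\in A,\,j\notin A}W_{ij}=\mathcal O(z_0/R). \tag{4}$$
Let $v$ be any eigenvector for $\lambda_2$ with $\|v\|_\infty=1$. By Lemma 3 with $w=1/2$, it is constant on each of $A,D,Z$. Denote these values by $v_A,v_D,v_Z$.

In each of the first three rows of the table, one pull exceeds the sum of the others, and also $\lambda_2$, by a factor of order at least $R$. Divide the equation
$$\sum_jW_{ij}(v_i-v_j)=\lambda_2v_i$$
by this dominant pull. We obtain
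$$v_i=v_A+\mathcal O(1/R)\quad(i\in X_j),\qquad v_i=v_Z+\mathcal O(1/R)\quad(i\in Y_j), \tag{5}$$
and $v_Z=v_D+\mathcal O(1/R)$.

The entries of $v$ sum to zero, so $v_A+v_D=\mathcal O(R/M)$. After a change of sign if necessary, $v$ is therefore $1+\mathcal O(1/R)$ on $C_1$ and $-1+\mathcal O(1/R)$ on $C_2$, where
$$C_1=A\cup X_0\cup\dots\cup X_k,\qquad C_2=D\cup Z\cup Y_0\cup\dots\cup Y_k.$$
In particular, no eigenvector for $\lambda_2$ vanishes on $A$, so $\lambda_2$ is simple. Both sides have $M+\mathcal O(R)$ species. This proves property 2 for large $R$.

**The cut numbers.** Along the spine, the groups appear in the order
$$D\ \big|\ A,X_0\ \big|\ Y_0\ \big|\ X_1\ \big|\ Y_1\ \big|\ \cdots\ \big|\ X_k\ \big|\ Y_k,Z.$$
The $2k+2$ bars mark changes of side. At the first bar, join a species of $D$ to a species of $A$. At each other bar, join the last single species before it to the first one after it. These paths are edge-disjoint. By (F1), the cut number on $\mathcal T$ is at least $2k+2=2r$, and Theorem 1 gives equality.

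The same paths lie in the displayed tree that uses only the transfer from $D$. Every displayed tree differs from this tree, or from $\mathcal T$, at no more than $k$ recipients. By (F2), its cut number is at least $k+2=r+1$. This proves property 3.

**The remaining properties.** Choose $R$ large enough that $r\gamma<\epsilon/2$ and that property 2 holds with $\epsilon/2$. A gene that follows no transfer has the topology of $\mathcal T$. Replace each level $z$ by $1-\epsilon/2+\epsilon z/2$, which preserves the Fiedler vector. Finally, take a sufficiently large common finite coalescence rate. Properties 1–4 hold by continuity.

### C.2 The example without a clock

Use the same construction with $k=r$, and remove $D$ and its transfer. The root is now the point where $A$ branches off. Give $Z$ exactly $M$ species. Raise the decay rate on the branch above $Z$, so that every similarity between $Z$ and its complement is multiplied by $R/M$.

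The rows of the table for $X_j$, $Y_j$ and $A$ remain valid without the column for $D$. Hence (4) and (5) still hold. The zero sum now gives $v_A+v_Z=\mathcal O(1/M)$. As before, $W$ is regular and property 2 holds, with $Z$ and the sets $Y_j$ forming $C_2$.

Removing $D$ removes one bar from the order above, leaving $2r+1$ edge-disjoint paths. By (F1) and Theorem 1, the cut number on $\mathcal T$ is $2r+1$. By (F2), it is at least $r+1$ on every displayed tree. Taking $R$ large, and then a large finite coalescence rate, completes the proof. $\square$

## D Proof of Theorem 3

We use two known results.

- For all large $n$, there is an 8-regular graph on $n$ vertices in which at least $|U|$ edges leave every vertex set $U$ with $|U|\le n/2$ [4].
- Neighbor joining returns the topology of a binary tree metric if every input distance has error less than half the shortest edge length [2].

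**Construction.** Take such a graph with $n=r/4$, so that it has $r$ edges. Create a species $(u,e)$ for each edge $e$ and each endpoint $u$ of $e$. Arrange these $2r$ species in a fixed binary *backbone* tree, in which the eight species of each vertex form a clade and all divergence times exceed $2$. Give the backbone decay rate $1$ and coalescence rate $\Lambda$. On the branch above each species $(u,e)$, mark the point at time $1$.

There is one model for each way of choosing an endpoint of every edge. If $u$ is chosen for $e=\{u,w\}$, make the following changes.

1. Move the mark of $(u,e)$ to time $2$. Rescale both rates on the two adjacent segments, so that each product of rate and duration is unchanged.
2. Let a new species $y_e$ branch off at this mark. Its branch has coalescence rate $\Lambda$ and decay rate $-\log\theta$, where $\theta=\gamma/(1-\gamma)$ and $\gamma<1/2$.
3. At time $1$, let this branch receive a transfer of probability $\gamma$ from the mark of $(w,e)$.

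Each model has $3r$ species and $r$ transfers.

**Equality of the mean similarities.** Consider two lineages started at backbone nodes or marks. Their mean similarity depends on each finite segment only through the products of its rates and its duration. It is therefore the same in all models.

The lineage of $y_e$ meets no other lineage before it reaches a mark. It reaches the mark of the chosen endpoint with probability $1-\gamma$ and decay factor $\theta^2$. It reaches the other mark with probability $\gamma$ and decay factor $\theta$. Since
$$(1-\gamma)\theta^2=\gamma\theta,$$
the two marks have equal weight, whichever endpoint was chosen. Conditioning on these independent choices shows that $W$ is the same in all models.

**The cut numbers.** Fix a partition, and let $c$ be its largest cut number over the $2^r$ species trees.

Call an edge $e=\{u,w\}$ *mixed* if $(u,e)$, $(w,e)$ and $y_e$ are not all on one side. For each mixed edge, choose an endpoint whose species is on the side opposite to $y_e$. In the resulting species tree, these two species are siblings. By (F1), there are at most $c$ mixed edges.

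Call a vertex *mixed* if its eight backbone species are not all on one side. The clades of different vertices are disjoint, so (F1) also shows that there are at most $c$ mixed vertices.

Let $U$ be the set of vertices whose backbone species all lie in $C_1$. After exchanging the sides if necessary, $|U|\le n/2$. Every edge that leaves $U$ is mixed or ends at a mixed vertex. Hence $|U|\le c+8c=9c$, and $C_1$ contains at most $8(|U|+c)\le80c$ backbone species.

If $y_e\in C_1$, then either $e$ is mixed or both of its backbone species lie in $C_1$. Therefore
$$|C_1|\le80c+c+40c=121c,$$
which proves property 2.

**Gene trees and mean distances.** Fix $\Lambda$ so large that, with the transfers switched off, a gene tree has the topology of its species tree with probability at least $1-\epsilon/2$ in every model. This probability does not depend on $\gamma$. Property 3 then holds whenever $r\gamma\le\epsilon/2$.

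With the transfers still switched off, consider two lineages started at an internal node $h$. Let $f(h)$ be the mean of $\int\rho\,dt$ along one of them until they merge, and put $f=0$ at the species. Give the branch from $h$ to its parent $h'$ the length
$$\int_h^{h'}\rho\,dt+f(h')-f(h).$$
This is positive on pendant branches. It is positive on internal branches because two lineages may merge there.

The sum of these lengths along the path from $i$ to $j$ telescopes to $\mathbb E[-\log S^g_{ij}]$. So the mean distances without transfers form a tree metric on the species tree. Its shortest edge is bounded away from zero as $\gamma\to0$.

Now switch the transfers on. A given pair of species is affected with probability at most $2\gamma$. Conditional on any choice of routes, its mean distance is $\mathcal O(\log(1/\gamma))$, with the backbone fixed. Each mean distance therefore changes by $\mathcal O(\gamma\log(1/\gamma))$. For small $\gamma$, this is less than half the shortest edge in every model, and property 4 follows from [2]. $\square$
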